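# Posterior Sampling for Mixed Models with Many Random Effects Can Be LWE-Hard on Data Drawn from the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the posterior of a generalized linear mixed model can be sampled in polynomial time when both the likelihood and the prior are correct. We take $q$ Gaussian random effects and the conjugate Wishart prior on their precision matrix, with $q-1+\delta$ degrees of freedom for a fixed $\delta>0$. Assuming that learning with errors (LWE) is hard, the answer is negative as $q$ grows, for Gaussian, binomial, probit and Poisson responses alike. For every $\varepsilon>0$ we construct designs, independent of the parameter and with polynomially many groups of size two, on which the posterior recovers the covariance matrix with vanishing relative Hilbert–Schmidt error. On the same data, every efficient estimator has asymptotic expected correlation at most $\varepsilon$ with that matrix, and every efficient sampler has asymptotic expected total variation error at least $1-\varepsilon$. For Gaussian responses, these designs become tractable when a Wishart prior with $q+2$ degrees of freedom is placed on the covariance instead of the precision.

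## 1. Introduction

Bayesian inference for a generalized linear mixed model (GLMM) requires samples from the posterior of the random-effects covariance $\Sigma$. The traditional prior is a Wishart distribution on $\Sigma^{-1}$ with few degrees of freedom. With Gaussian responses all full conditionals are then explicit, and the model was among the first applications of the Gibbs sampler (Gelfand et al., 1990).

Baek & Berchuck (2026) seek a sampler that is stable, scalable and accurate for large data sets. They propose stochastic mirror Langevin dynamics (SMLD) with a variance correction, and test it under this prior. Their error bounds assume that the negative log-likelihood of every group is strongly convex relative to the mirror map, and they do not optimize the dependence on dimension. Other guarantees keep the covariance parameter low-dimensional. Jin & Hobert (2021) treat linear models with scalar variance components. Ascolani & Zanella (2024) bound warm-start mixing times uniformly in the number of groups, for an identifiable hyperparameter of fixed dimension.

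This leaves open whether any sampler is accurate at a cost polynomial in the number of groups and the number of random effects. We pose the question in a setting that favors the sampler: $\Sigma$ is drawn from the prior, the data are drawn from the model, and error is averaged over both.

Earlier negative results do not settle it. Bandeira et al. (2022) prove lower bounds for local chains with worst-case initialization, in specially constructed regression models. Gupta et al. (2024) rule out all efficient posterior samplers, but for a prior that itself encodes a one-way function. Gupte et al. (2024) and Vafa & Vaikuntanathan (2025) derive average-case hardness from lattice problems when the unknown is sparse or binary. Our prior is fixed, smooth and rotation invariant, and only the design is ours to choose.

We prove three results.

1. With no complexity assumption, the Gibbs sampler for a Gaussian mixed model with two separately observed blocks of random effects mixes exponentially slowly in $q$ on most data sets (Proposition 2.1).
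2. Our main result concerns explicit random designs and all the standard response families. As $q\to\infty$ the posterior concentrates near the true $\Sigma$. Yet under LWE no efficient algorithm has expected correlation with $\Sigma$ above a prescribed small constant (Theorem 4.3). This covers SMLD with any efficient initialization and post-processing.
3. For Gaussian responses and sufficiently replicated designs, which include the hard ones, the prior $\Sigma\sim{\rm Wishart}(q+2,I_q)$ permits polynomial-time sampling on data drawn from the model (Theorem 4.4).

The main observation is that the conjugate prior contains hidden binary variables. A large diagonal block of $\Sigma$ determines the corresponding piece of each leading eigenvector accurately, except for its sign. A design can then pose a subset-sum problem in those signs.

Section 2 shows the phenomenon with two blocks. Section 3 describes the model and the prior. Section 4 gives the designs and theorems, and Section 5 discusses their scope. All proofs are in the Appendix.

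**Notation.** We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\circ$ for the entrywise product. The coordinate vectors are $e_k$, and ${\rm TV}$ is total variation distance. The correlation of two matrices is
$$\cos(M,\Sigma)=\frac{|{\rm Tr}(M^\top\Sigma)|}{\|M\|_{HS}\|\Sigma\|_{HS}},$$
with $\cos(0,\Sigma)=0$. An algorithm is *efficient* if it is a randomized circuit family of polynomial size. This includes all randomized polynomial-time algorithms. Real numbers are read and simulated to polynomially many bits, and we suppress the resulting negligible errors.

## 2. Motivation: Two Blocks That Are Never Observed Together

Let $q=2K$, and split the random effects into two blocks of size $K$. There are $2R$ groups, with independent effects $\gamma_i\sim{\rm Normal}_q(0,\Sigma)$. In $R$ of the groups we observe the first block of $\gamma_i$ plus standard normal noise. In the other $R$ we observe the second block in the same way. The prior is $\Sigma^{-1}\sim{\rm Wishart}(q-1+\delta,I_q)$.

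The likelihood does not involve the cross-covariance $\Sigma_{12}$, so one might expect a diffuse posterior around $\Sigma_{12}=0$. However, a typical prior draw has a few dominant eigenvectors, each spread over both blocks. The data reveal the two halves of each such vector but not their relative sign. The two choices of sign give well-separated regions of the posterior.

Consider the Gibbs sampler that alternates between $(\gamma_i)_i$ and $\Sigma$.

**Proposition 2.1.** *Fix $\delta,\varepsilon>0$. There is $c>0$ such that the following holds for all large $K$ and all $R\ge K$. With probability at least $1-\varepsilon$ over data drawn from this prior and model, there is a set $\mathcal A$ of posterior probability $1/2$ such that the Gibbs sampler, started from the posterior restricted to $\mathcal A$, needs at least $e^{cK}/8$ sweeps to come within total variation distance $1/4$ of the posterior.*

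The proof is in Appendix A.4.

A move that negates $\Sigma_{12}$ would cross this particular bottleneck. To defeat every algorithm, we will use many blocks and add observations that single out one pattern of signs.

## 3. GLMMs and the Conjugate Prior

### 3.1 Generalized Linear Mixed Models

Let $(P_\eta)_{\eta\in\mathbb R}$ be a known family of response distributions. Group $i\in\{1,\dots,n\}$ has a design matrix $Z_i$ with $q$ columns and an independent random effect $\gamma_i\sim{\rm Normal}_q(0,\Sigma)$. Given $\gamma_i$, the entries of $y_i$ are independent with laws $P_\eta$, where $\eta$ runs over the entries of $Z_i\gamma_i$. We need no fixed effects.

The prior is
$$\Sigma^{-1}\sim{\rm Wishart}(q-1+\delta,\,I_q),\qquad \delta>0\text{ fixed}.\tag{1}$$
It includes the usual choices of $q$, $q+1$ and $q+2$ degrees of freedom. The simulations of Baek & Berchuck (2026) use $\delta=1$.

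Write $\mathcal D$ for the design and responses together. If $\Sigma$ is drawn from the prior and $\Sigma'$ is a fresh draw from the posterior $\pi(\cdot\mid\mathcal D)$, then
$$(\Sigma',\mathcal D)\overset{d}{=}(\Sigma,\mathcal D).\tag{2}$$

### 3.2 A Factor Representation of the Prior

**Lemma 3.1.** *There is a random sequence $\lambda_1>\lambda_2>\dots>0$, whose law depends only on $\delta$, with*
$$\mathbb E\sum_{j>J}\lambda_j\le\frac1{J+\delta-2}\qquad(J\ge2),\tag{3}$$
*such that for every $q$ the prior (1) is the law of*
$$\Sigma=\sum_{j\ge1}\lambda_j\,g_jg_j^\top.\tag{4}$$
*Here the $g_j$ are independent ${\rm Normal}_q(0,I_q)$ vectors, independent of $\lambda$.*

The proof is in Appendix A.3. Representations of this type go back to Olshanski & Vershik (1996), and Assiotis (2019) treats the complex inverse Wishart law. We derive the real case from the hard-edge limit of Ramírez & Rider (2009). Throughout, $\Lambda=\sum_j\lambda_j$, which is finite almost surely.

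## 4. Hardness of GLMM Inference

### 4.1 The Design

Fix an integer $L\ge1$. For large $N$, put
$$K=N^{16+4L},\qquad q=(N+1)K,\qquad m=\Big\lceil\frac{N}{L\log N}\Big\rceil .$$
Partition the coordinates into blocks $B_0,\dots,B_N$ of size $K$, and choose one coordinate $k_b\in B_b$ for each $b\ge1$. Draw an $m\times N$ matrix $A$ with independent entries, uniform on $[-1/N,1/N]$. Define the *probes*
$$a_p=\sum_{b=1}^N A_{pb}\,e_{k_b},\qquad p=1,\dots,m .$$

A group of *type* $(u,w)$ has two observations, with covariates $u/q$ and $w/q$. The design contains $q^6$ groups of each of the following types:

- $(e_k,e_l)$, for $k\le l$ in the same block;
- $(e_k,a_p)$, for $k\in B_0$ and $p\le m$.

Thus $n\le q^8$, and all the vectors $e_k$ and $a_p$ have $\ell_1$ norm at most one. The matrix $A$ is independent of $\Sigma$ and is given to the algorithm.

The first kind of group reveals each leading $g_j$ on each block, up to sign. The second kind reveals $m$ weighted sums of these signs, to inverse polynomial precision.

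### 4.2 Error Analysis

We need little from the response family.

**Assumption 4.1 (Response).** There are a set $H$ and constants $\alpha\ne0$ and $C$ such that:

1. $F(\eta)=P_\eta(H)$ satisfies $|F(\eta)-F(0)-\alpha\eta|\le C\eta^2$ for all $\eta$;
2. ${\rm TV}(P_\eta,P_{\eta'})\le C|\eta-\eta'|$ for $\eta,\eta'\in[-1,1]$;
3. $P_\eta$ can be simulated efficiently for $\eta\in[-1,1]$.

This holds for Gaussian responses with $H=(0,\infty)$. It holds for binomial-logit, Bernoulli-probit and Poisson responses with $H=\{0\}$.

**Assumption 4.2 (LWE).** For every $c>0$ there are a polynomially bounded modulus $Q=Q(\ell)\ge\ell^c$ and a distribution $\chi$ on the integers in $[-Q\ell^{-c},Q\ell^{-c}]$ with the following property. Let $m,N$ be polynomially bounded in $\ell$. Let $X\in\mathbb Z_Q^{m\times\ell}$ and $D\in\mathbb Z_Q^{\ell\times N}$ be uniform, and let $E\sim\chi^{m\times N}$, all independent. Then every efficient algorithm distinguishes $XD+E \bmod Q$ from a uniform matrix with advantage $o(1)$ as $\ell\to\infty$.

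This follows from the usual decisional LWE assumption with polynomial modulus, by a hybrid argument over rows. It therefore holds if approximating the length of the shortest vector of a lattice within every polynomial factor is hard in the worst case for polynomial-size circuits (Regev, 2009; Brakerski et al., 2013).

**Theorem 4.3.** *Fix $\delta,\varepsilon>0$. There is an integer $L$ such that the following holds for every response family satisfying Assumption 4.1. Use the design of Section 4.1, draw $\Sigma$ from (1), draw the responses from the model, and let $N\to\infty$.*

*(a) A posterior draw $\Sigma'$ satisfies $\|\Sigma'-\Sigma\|_{HS}/\|\Sigma\|_{HS}\to0$ in probability.*

*(b) Under Assumption 4.2, the output $M$ of any efficient algorithm with input $\mathcal D$ satisfies*
$$\limsup\ \mathbb E\cos(M,\Sigma)\le\varepsilon .$$

*(c) Under Assumption 4.2, the output law $\mu(\cdot\mid\mathcal D)$ of any efficient sampler satisfies*
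$$\liminf\ \mathbb E\,{\rm TV}\big(\mu(\cdot\mid\mathcal D),\pi(\cdot\mid\mathcal D)\big)\ge1-\varepsilon .$$

The proof is in Appendices A.1 and A.2.

*Remark.* Part (b) replaces $A$ by an indistinguishable matrix that loses most of the information about the signs. This lossy-mode technique comes from cryptography (Peikert & Waters, 2008; Goldwasser et al., 2010; Micciancio & Peikert, 2013). Passing from a modular matrix to a real design is described by Vafa & Vaikuntanathan (2025). Subset-sum problems in unknown signs also arise in phase retrieval (Andoni et al., 2017). What we add is a way to extract such signs from prior (1) using ordinary grouped observations.

### 4.3 Changing the Prior

With Gaussian responses, the difficulty is due to the prior.

**Theorem 4.4.** *There is an absolute constant $C$ such that the following holds for $\varepsilon\in(0,1)$. Let $P_\eta={\rm Normal}(\eta,1)$ and $\Sigma\sim{\rm Wishart}(q+2,I_q)$. Suppose that each $Z_i$ has at most $k$ rows, each of norm at most one. Suppose also that every design matrix that occurs is shared by at least $C(k+\log(n/\varepsilon))$ groups. Then some algorithm runs in time polynomial in $(n,k,q,1/\varepsilon)$ and has expected total variation error at most $\varepsilon$ on data drawn from this prior and model.*

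The proof is in Appendix A.4. It combines (2) with a concavity property of Gaussian covariance likelihoods used by Zwiernik et al. (2017). For fixed $\varepsilon$ and large $N$, the designs of Section 4.1 meet the hypotheses.

## 5. Discussion

Under LWE, a correct likelihood, a correct conjugate prior and a concentrated posterior together do not guarantee that a mixed model can be fitted efficiently. A guarantee polynomial in $q$, for SMLD or any other method, must restrict the design or change the prior.

The result has limits. It is asymptotic in $q$, and it says nothing about a model with only a random intercept and slope. The hard designs are constructed for the purpose, although the design of Section 2 is a familiar missing-data pattern. The likelihood alone does not identify $\Sigma$ on the hard designs, so the concentration in Theorem 4.3(a) uses the prior. Finally, $\delta$ is fixed. We do not know whether hardness persists when $\delta$ is proportional to $q$, or for priors that model scales and correlations separately.

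## References

Andoni, A., Hsu, D., Shi, K., and Sun, X. Correspondence retrieval. *COLT*, 2017.

Ascolani, F. and Zanella, G. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52, 2024.

Assiotis, T. Ergodic decomposition for inverse Wishart measures on infinite positive-definite matrices. *SIGMA* 15, 2019.

Baek, Y. and Berchuck, S. I. Safe, scalable, and accurate Bayes posterior sampling for large-data generalized linear mixed models. arXiv:2604.26029, 2026.

Bandeira, A. S., Maillard, A., Nickl, R., and Wang, S. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001, 2022.

Brakerski, Z., Langlois, A., Peikert, C., Regev, O., and Stehlé, D. Classical hardness of learning with errors. *STOC*, 2013.

Dawid, A. P. Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika* 68, 1981.

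Gelfand, A. E., Hills, S. E., Racine-Poon, A., and Smith, A. F. M. Illustration of Bayesian inference in normal data models using Gibbs sampling. *JASA* 85, 1990.

Goldwasser, S., Kalai, Y., Peikert, C., and Vaikuntanathan, V. Robustness of the learning with errors assumption. *ICS*, 2010.

Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

Gupte, A., Vafa, N., and Vaikuntanathan, V. Sparse linear regression and lattice problems. arXiv:2402.14645, 2024.

Jin, Z. and Hobert, J. P. Dimension free convergence rates for Gibbs samplers for Bayesian linear mixed models. arXiv:2103.06324, 2021.

Koltchinskii, V. and Lounici, K. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 2017.

Lovász, L. and Vempala, S. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

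Micciancio, D. and Peikert, C. Hardness of SIS and LWE with small parameters. *CRYPTO*, 2013.

Olshanski, G. and Vershik, A. Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. *Amer. Math. Soc. Transl. Ser. 2*, 175, 1996.

Peikert, C. and Waters, B. Lossy trapdoor functions and their applications. *STOC*, 2008.

Ramírez, J. A. and Rider, B. Diffusion at the random matrix hard edge. *Comm. Math. Phys.* 288, 2009.

Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56, 2009.

Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

Vafa, N. and Vaikuntanathan, V. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.

Zwiernik, P., Uhler, C., and Richards, D. Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B* 79, 2017.

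## Appendix A. Proofs

In A.1 and A.2 we generate $\Sigma$ by (4) and condition on $\lambda$ until the last step. Implicit constants may depend on $\lambda$, $L$, the response family and the index $j$ under consideration. "With high probability" means with probability tending to one as $N\to\infty$.

Jensen's inequality gives $\mathbb E\exp(\Sigma_{kk}/(4\Lambda))\le\sqrt2$. Hence, with high probability,
$$u^\top\Sigma u\le\max_k\Sigma_{kk}\le\log^2q\quad\text{for all }\|u\|_1\le1.\tag{5}$$
In particular, all $2n$ linear predictors lie in $[-1/2,1/2]$ with high probability.

### A.1 Proof of Theorem 4.3(a)

This part holds for every $L$. We construct an accurate estimator by exhaustive search and then apply (2).

**Step 1: estimating covariances.** Condition on the design and on a $\Sigma$ satisfying (5). Consider a group of type $(u,w)$, with predictors $\eta_1,\eta_2$. The indicators that its two responses lie in $H$ have covariance
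$${\rm Cov}\big(F(\eta_1),F(\eta_2)\big)=\alpha^2q^{-2}\,u^\top\Sigma w+O(q^{-3}\log^3q),$$
by Assumption 4.1(1).

There are $q^6$ groups of each type and at most $q^2$ types. By Hoeffding's inequality, all the empirical covariances have error $O(q^{-3}\log q)$ with high probability. Multiplying by $q^2/\alpha^2$, we estimate $u^\top\Sigma w$ for all types simultaneously, with error at most $q^{-1/2}\le K^{-1/2}$.

**Step 2: recovering a factor on one block.** Fix $j$. For a block $B$ and a vector $w$ with $\|w\|\le1$, independent of the factors, put
$$h_k=\frac{g_k|_B}{\sqrt K},\qquad C_B=\frac{\Sigma_{BB}}K=\sum_k\lambda_kh_kh_k^\top,\qquad v_{B,w}=\frac{(\Sigma w)|_B}{\sqrt K}=\sum_k\lambda_k(g_k^\top w)h_k .$$
In this step $k$ and $l$ index factors. The variables $\epsilon_{kl}=h_k^\top h_l-1_{k=l}$ satisfy $\mathbb E\epsilon_{kl}^2\le2/K$. We also have
$$C_Bh_j-\lambda_jh_j=\sum_k\lambda_k\epsilon_{kj}h_k,\qquad v_{B,w}^\top h_j-\lambda_jg_j^\top w=\sum_k\lambda_k(g_k^\top w)\epsilon_{kj}.$$
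By Cauchy–Schwarz, $\mathbb E\|v_{B,w}\|\le\Lambda$, and each of the quantities
$$\big\|(\sqrt{\lambda_k\lambda_l}\,\epsilon_{kl})_{kl}\big\|_{HS},\quad|\epsilon_{jj}|,\quad\|C_Bh_j-\lambda_jh_j\|,\quad|v_{B,w}^\top h_j-\lambda_jg_j^\top w|\tag{6}$$
has expectation $O(K^{-1/2})$.

Apply this to the $N+m$ pairs $(B_b,e_{k_b})$ and $(B_0,a_p)$. By Markov's inequality, with probability $1-O(1/N)$ all the quantities (6) are at most $N^2K^{-1/2}$, and all the $\|v_{B,w}\|$ are at most $N^2$. For these pairs, Step 1 gives a symmetric estimate $\widehat C_B$ and an estimate $\widehat v_{B,w}$, each with error at most $K^{-1/2}$ in norm.

The nonzero eigenvalues of $C_B$ are those of the Gram operator
$${\rm diag}(\lambda)+(\sqrt{\lambda_k\lambda_l}\,\epsilon_{kl})_{kl}.$$
By Weyl's inequality, the ordered eigenvalues of $\widehat C_B$ are within $2N^2K^{-1/2}$ of $\lambda_1,\dots,\lambda_K$. Since $\lambda$ is strictly decreasing, all but the $j$-th are bounded away from $\lambda_j$.

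Moreover, $\|\widehat C_Bh_j-\lambda_jh_j\|=O(N^2K^{-1/2})$. So the component of $h_j$ orthogonal to the $j$-th unit eigenvector $\widehat h_B$ of $\widehat C_B$ has that order too. Therefore, for some sign $\sigma_B$,
$$\|\widehat h_B-\sigma_Bh_j\|=O(N^2K^{-1/2}),\qquad \widehat v_{B,w}^\top\widehat h_B=\sigma_B\lambda_jg_j^\top w+O(N^4K^{-1/2}).\tag{7}$$

**Step 3: recovering the signs.** Write $\sigma_b=\sigma_{B_b}$ and $x=(g_j(k_b))_{b=1}^N$. By (7) we have statistics
$$\widehat x_b=\sigma_b\lambda_jx_b+O(N^4K^{-1/2}),\qquad\widehat t_p=\sigma_0\lambda_j(Ax)_p+O(N^4K^{-1/2}).$$
Let $\widehat s$ minimize $\|A(s\circ\widehat x)-\widehat t\|_\infty$ over $s\in\{\pm1\}^N$.

The rows of $A$ have $\ell_1$ norm at most one, so the choice $s_b^*=\sigma_0\sigma_b$ has residual $O(N^4K^{-1/2})$. Put $\omega_b=\sigma_b(\widehat s_b-s_b^*)/2\in\{0,\pm1\}$. For large $N$, the triangle inequality gives
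$$\|A(\omega\circ x)\|_\infty\le N^5K^{-1/2}.\tag{8}$$

With probability $1-O(1/N)$ we have $\min_b|x_b|\ge N^{-2}$. Condition on such an $x$, which is independent of $A$. For each fixed nonzero $\omega\in\{0,\pm1\}^N$, the entries of $A(\omega\circ x)$ are independent, with densities at most $N^3/2$. The probability that some nonzero $\omega$ satisfies (8) is therefore at most
$$3^N(N^8K^{-1/2})^m=3^NN^{-2Lm}\le3^Ne^{-2N}\to0 .$$
Hence $\widehat s=s^*$ with high probability.

**Step 4: conclusion.** Set $\widehat s_0=1$, and let $\widehat g_j$ equal $\widehat s_b\sqrt K\,\widehat h_{B_b}$ on block $B_b$. By (7), $\|\widehat g_j-\sigma_0g_j\|^2/q\to0$ in probability. The $j$-th eigenvalue $\widehat\lambda_j$ of $\widehat C_{B_0}$ converges in probability to $\lambda_j$.

For fixed $J$, the matrix $\widehat\Sigma_J=\sum_{j\le J}\widehat\lambda_j\widehat g_j\widehat g_j^\top$ is a function of $\mathcal D$ alone. It satisfies
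$$q^{-1}\|\widehat\Sigma_J-\Sigma\|_{HS}\le o_P(1)+q^{-1}\sum_{j>J}\lambda_j\|g_j\|^2 .$$
Now remove the conditioning on $\lambda$. By (3), the last term has expectation at most $1/(J+\delta-2)$. By (2), $\|\widehat\Sigma_J-\Sigma'\|_{HS}$ has the same law as $\|\widehat\Sigma_J-\Sigma\|_{HS}$.

Letting $N\to\infty$ and then $J\to\infty$ gives $q^{-1}\|\Sigma'-\Sigma\|_{HS}\to0$ in probability. Finally,
$$\|\Sigma\|_{HS}\ge\lambda_1\|g_1\|^2=(1+o_P(1))\lambda_1q,\tag{9}$$
which proves (a). ∎

### A.2 Proof of Theorem 4.3(b) and (c)

Normalize the algorithm's output so that $\|M\|_{HS}$ is $0$ or $1$. We show that there is an absolute constant $C_1$ such that, for almost every $\lambda$ and every fixed $j$,
$$\mathbb P\big(|g_j^\top Mg_j|>C_1q/L\ \big|\ \lambda\big)\to0.\tag{10}$$

Put $\ell=\lceil\sqrt N\rceil$. Since $n$ is polynomially bounded in $N$, we can choose $c$ with $n\ell^{-c}\to0$. Take $Q$ and $\chi$ from Assumption 4.2 for this $c$.

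**Step 1: a test for LWE.** Given $U\in\{0,\dots,Q-1\}^{m\times N}$, the test proceeds as follows.

1. Draw $g\sim{\rm Normal}_q(0,I_q)$ and put $x_b=g(k_b)$. Reject unless $N^{-2}\le|x_b|\le N$ for all $b\ge1$ and $\|g|_{B_b}\|^2\le2K$ for all $b\ge0$. This rejection has probability $o(1)$.
2. Put $T_b=\lfloor N^5|x_b|\rfloor$. Independently draw $V_{pb}$ uniform on $[0,1)$ and $W_{pb}$ uniform on $\{-T_b,\dots,T_b-1\}$. Set
$$\widetilde A=\frac{U+V}Q+W,\qquad A_{pb}=\frac{\widetilde A_{pb}}{N^6x_b}.$$
Then $|A_{pb}|\le1/N$. Build the design from $A$.
3. Draw uniform signs $s_1,\dots,s_N$ and put $s_0=1$. Let $g_j$ equal $s_bg$ on block $B_b$. Draw the other factors afresh.
4. Simulate the responses from $\gamma_i=\sum_{j'}\sqrt{\lambda_{j'}}\,\xi_{ij'}g_{j'}$, with independent standard normal $\xi_{ij'}$. Run the algorithm, and accept if $|g_j^\top Mg_j|>C_1q/L$.

For any $U$, the factors are independent standard normal vectors apart from the rejection event. So (5) and the bound on the predictors hold with high probability.

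The test can be made efficient. By (3), Markov's inequality and Borel–Cantelli along powers of two, almost every $\lambda$ satisfies $\sum_{j'>J}\lambda_{j'}\le J^{-1/2}$ for all large $J$. Truncate the series at $J=n^8$ and store $\lambda_1,\dots,\lambda_J$ in the circuit. Each predictor changes by at most $n^{-2}$ in $L^2$. By Assumption 4.1(2), the acceptance probability changes by $o(1)$. We may therefore analyze the untruncated test.

**Step 2: uniform input.** If $U$ is uniform, then given $g$ the $\widetilde A_{pb}$ are independent and uniform on $[-T_b,T_b)$. So each $A_{pb}$ is uniform on a subinterval of $[-1/N,1/N]$ of relative length at least $1-N^{-3}$.

The law of $A$ given $g$ is thus within total variation distance $mN^{-2}=o(1)$ of the law in Section 4.1. The acceptance probability equals the probability in (10), up to $o(1)$.

**Step 3: how the data depend on the signs.** Condition on the design, on $g$, and on all factors other than $g_j$. We claim that the law of the responses given $s$ depends on $s$ only through
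$$t=(g_j^\top a_p)_{p\le m}=N^{-6}\widetilde As,\qquad s=(s_1,\dots,s_N).$$

For a group of type $(e_k,e_l)$ in block $B_b$, factor $j$ contributes
$$q^{-1}\sqrt{\lambda_j}\,s_b\xi_{ij}\,\big(g(k),g(l)\big)$$
to the two predictors. The sign $s_b$ is absorbed by $\xi_{ij}$, which is symmetric and appears in no other group. For a group of type $(e_k,a_p)$, the contribution is $q^{-1}\sqrt{\lambda_j}\,\xi_{ij}\,(g(k),t_p)$, because $s_0=1$. This proves the claim.

After dropping $s_b$, these formulas define a response law $\mathsf P_t$ for every $t\in\mathbb R^m$.

**Step 4: LWE input.** Suppose $U=XD+E \bmod Q$. Condition also on $X,D,E,V,W$. The signs $s$ remain uniform. With $w=Ds\bmod Q$, there is $z\in\mathbb Z^m$ such that
$$\widetilde As=\frac{Xw}Q+z+\frac{(E+V)s}Q .$$
The last term has sup norm at most $2N\ell^{-c}=o(1)$, and $\|\widetilde As\|_\infty\le N^7$. Hence $t$ is within $2\ell^{-c}$, in sup norm, of a point $\bar t(s)$ of the set
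$$\mathcal T=\Big\{N^{-6}\big(Xw/Q+z\big):\ w\in\mathbb Z_Q^\ell,\ z\in\mathbb Z^m,\ \|Xw/Q+z\|_\infty\le N^7+1\Big\}.$$
This set does not depend on $s$. Since $\ell\log Q=o(N)$, for large $N$ we have
$$|\mathcal T|\le Q^\ell(2N^7+3)^m\le e^{8N/L}.\tag{11}$$

Replacing $\mathsf P_t$ by $\mathsf P_{\bar t(s)}$ moves each predictor by at most $2\sqrt{\lambda_j}\,|\xi_{ij}|\,\ell^{-c}$. By Assumption 4.1(2), this changes the acceptance probability by $O(n\ell^{-c})+o(1)=o(1)$.

For each $\tau\in\mathcal T$, independently of $s$, draw responses from $\mathsf P_\tau$ and let $M^\tau$ be the algorithm's output on them. Given $s$, the output in the modified experiment has the law of $M^{\bar t(s)}$. It therefore suffices to bound $\max_{\tau\in\mathcal T}|g_j^\top M^\tau g_j|$.

Condition on all the $M^\tau$, and write
$$g_j^\top M^\tau g_j=\sum_{b,b'=0}^Ns_bs_{b'}G^\tau_{bb'},\qquad G^\tau_{bb'}=(g|_{B_b})^\top M^\tau_{B_bB_{b'}}\,(g|_{B_{b'}}).$$
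Then $\|G^\tau\|_{HS}\le2K$ and $|{\rm Tr}\,G^\tau|\le2K\sqrt{N+1}$. The quadratic form is invariant under a global sign change, so its law is the same as if $s_0$ were also uniform.

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) now gives an absolute $c_0>0$ such that
$$\mathbb P\big(|g_j^\top M^\tau g_j-{\rm Tr}\,G^\tau|>2Ku\big)\le2e^{-c_0u}\qquad(u\ge1).$$
Take $u=9N/(c_0L)$ and use (11). For large $N$, except with probability $2e^{-N/L}$, all these forms are at most $20q/(c_0L)$ in absolute value.

Set $C_1=20/c_0$. The test then accepts an LWE input with probability $o(1)$. By Assumption 4.2 it accepts a uniform input with probability $o(1)$. By Step 2, this is (10).

**Step 5: conclusion.** We have $|g_j^\top Mg_j|/q\le\|g_j\|^2/q$. The right side has mean one and is uniformly integrable. So (10) and dominated convergence in $j$ give
$$\limsup\ \mathbb E\big[\,|{\rm Tr}(M^\top\Sigma)|/q\ \big|\ \lambda\big]\le C_1\Lambda/L .$$
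By (9) and the reverse Fatou lemma,
$$\limsup\ \mathbb E\cos(M,\Sigma)\le\mathbb E\min\Big\{1,\frac{2C_1\Lambda}{L\lambda_1}\Big\}.$$
The right side depends only on $\delta$ and $L$, and tends to zero as $L\to\infty$. Choosing $L$ to make it at most $\varepsilon$ proves (b).

For (c), the sampler's output $M$ and the posterior draw $\Sigma'$ are each independent of $\Sigma$ given $\mathcal D$. Since $0\le\cos\le1$,
$$\mathbb E\,{\rm TV}(\mu,\pi)\ge\mathbb E\cos(\Sigma',\Sigma)-\mathbb E\cos(M,\Sigma).$$
The first term tends to one by (a), and (b) bounds the second. ∎

### A.3 Supporting Result for Theorem 4.3

*Proof of Lemma 3.1.* Let $\Sigma^{(d)}$ have law (1) in dimension $d\ge q$. We use three published facts.

- The leading $q\times q$ block of $\Sigma^{(d)}$ has law (1) in dimension $q$ (Dawid, 1981).
- The Schur complement of its leading $J\times J$ block is the inverse of a ${\rm Wishart}(d-1+\delta,I_{d-J})$ matrix. For $2\le J<d$, its mean is $I_{d-J}/(J+\delta-2)$.
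- For fixed $J$, the $J$ smallest eigenvalues of $d\,(\Sigma^{(d)})^{-1}$ converge jointly in law, as $d\to\infty$, to the first $J$ terms of an almost surely positive and strictly increasing sequence. This is Theorem 1 of Ramírez & Rider (2009), with their $\beta=1$ and $a=\delta-1$.

Let the $\lambda_j$ be the reciprocals of that sequence. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\Sigma^{(d)}/d$.

The matrix $\Sigma^{(d)}$ is the sum of a rank-$J$ matrix and its Schur complement padded with zeros. Weyl's inequality therefore gives $\mathbb E\sum_{j>J}\mu_j\le1/(J+\delta-2)$. Fatou's lemma yields (3).

By rotation invariance, we may take the eigenvectors of $\Sigma^{(d)}$ to form a Haar orthogonal matrix, independent of the eigenvalues. Let $w_j$ consist of the first $q$ coordinates of the $j$-th eigenvector, multiplied by $\sqrt d$. The leading block is then $\sum_j\mu_jw_jw_j^\top$.

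For fixed $J$, the vectors $w_1,\dots,w_J$ converge jointly in law to independent standard normal vectors. Since $\mathbb E\|w_j\|^2=q$, the terms with $j>J$ have expected trace at most $q/(J+\delta-2)$. The same bound holds for the tail of (4). Letting $d\to\infty$ and then $J\to\infty$ shows that the leading block converges in law to (4). Its law is (1) for every $d$, so the two laws agree. ∎

### A.4 Miscellaneous Proofs

*Proof of Proposition 2.1.* We use two concentration facts.

- A convex combination of $\chi^2_r/r$ variables lies in $[1/2,2]$ except with probability $2e^{-cr}$. This follows from Jensen's inequality applied to its moment generating function.
- Take $r$ independent copies of a centered Gaussian vector in a Hilbert space, whose covariance has trace at most $T$. For large $r$, the sample covariance is within $\theta$ of the true one in operator norm, except with probability $e^{-cr}$. Both $c$ and the threshold on $r$ depend only on $\theta/T$ (Koltchinskii & Lounici, 2017).

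For $b=1,2$, let $S_b=(RK)^{-1}\sum y_iy_i^\top$, summed over the groups that observe block $b$. Let $u_b$ be a leading unit eigenvector of $S_b$, and put
$$\mathcal A=\{\Sigma:u_1^\top\Sigma_{12}u_2>0\}.$$
Negating $\Sigma_{12}$ preserves both the prior and the likelihood, so $\mathcal A$ has posterior probability $1/2$.

Let $\mathcal G$ be the event that ${\rm Tr}\,S_1\le1/\rho$ and the two largest eigenvalues of $S_1$ differ by at least $\rho$. Put $\theta=\rho/20$ and $\widehat\Sigma=(2R)^{-1}\sum_i\gamma_i\gamma_i^\top$. Let $T_b:\ell^2\to\mathbb R^K$ have as its columns the restrictions of $\sqrt{\lambda_j/K}\,g_j$ to block $b$. Thus $\Sigma_{bb'}=KT_bT_{b'}^*$.

If $\Lambda>4/\rho$, two applications of the first fact show that $\mathcal G$ has conditional probability at most $4e^{-cK}$. If $\Lambda\le4/\rho$, the two facts show that, uniformly in $\lambda$ and outside an event of probability exponentially small in $K$,
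$$\|T_b^*T_b-{\rm diag}(\lambda)\|\le\theta,\qquad\|S_b-T_bT_b^*\|\le\theta,\qquad\|\widehat\Sigma-\Sigma\|\le\theta K.\tag{12}$$

Suppose $\mathcal G$ and (12) hold. Then $\lambda_1-\lambda_2\ge\rho-4\theta$, and $f_b=T_b^*u_b$ satisfies $\|f_b\|^2\ge\lambda_1-3\theta$. Since $\|f_b\|^2\le\|T_bf_b\|$, the Rayleigh quotient of ${\rm diag}(\lambda)$ at $f_b$ is at least $\lambda_1-4\theta$.

It follows that at most a fraction $4\theta/(\rho-4\theta)=1/4$ of $\|f_b\|^2$ lies outside the first coordinate. Consequently
$$K^{-1}|u_1^\top\Sigma_{12}u_2|=|\langle f_1,f_2\rangle|\ge(\lambda_1-3\theta)/2>\theta .$$
So $\Sigma\in\mathcal A$ if and only if $\widehat\Sigma\in\mathcal A$. We have shown that, for some $c'=c'(\rho)>0$ and all large $K$,
$$\mathbb P\big(\mathcal G,\ 1_{\mathcal A}(\Sigma)\ne1_{\mathcal A}(\widehat\Sigma)\big)\le e^{-c'K}.$$

In a stationary Gibbs sweep $\Sigma\to(\gamma_i)\to\Sigma'$, both $(\Sigma,(\gamma_i),y)$ and $(\Sigma',(\gamma_i),y)$ have the joint law of the model. So the probability that $\mathcal G$ holds and the sweep changes $1_{\mathcal A}$ is at most $2e^{-c'K}$. By Markov's inequality, the conditional crossing probability is at most $e^{-c'K/2}$ for all data in $\mathcal G$ outside a set of probability $o(1)$.

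Given $\lambda$, ${\rm Tr}\,S_1$ converges in probability to $\Lambda+1$, and the two leading eigenvalues of $S_1$ converge to $\lambda_1>\lambda_2$. Hence $\mathbb P(\mathcal G)\ge1-\varepsilon/2$ for small $\rho$ and large $K$.

The chain started from the posterior restricted to $\mathcal A$ has density at most $2$ relative to the posterior at every step. It therefore leaves $\mathcal A$ within $t$ sweeps with probability at most $2te^{-c'K/2}$. Its distance from the posterior is at least $1/2-2te^{-c'K/2}$, which proves the claim with $c=c'/2$. ∎

*Proof of Theorem 4.4.* For each distinct design matrix $Z$, put $V_Z(\Sigma)=I+Z\Sigma Z^\top$. Let $S_Z$ be the average of $y_iy_i^\top$ over the groups with that design. Set $r=\varepsilon/(100kq^2)$ and define the convex set
$$\mathcal K=\{\Sigma:\ rI\preceq\Sigma\preceq r^{-1}I,\ \ V_Z(\Sigma)\preceq2S_Z\text{ for all }Z\}.$$

Under this prior, $\mathbb E\,{\rm Tr}\,\Sigma=q(q+2)$ and $\mathbb E\,{\rm Tr}\,\Sigma^{-1}=q$. By Markov's inequality and Gaussian sample covariance concentration, if $C$ is large then with probability at least $1-\varepsilon/4$ the true parameter satisfies
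$$rI\preceq\Sigma\preceq r^{-1}I,\qquad\tfrac23V_Z(\Sigma)\preceq S_Z\preceq2V_Z(\Sigma)\ \text{ for all }Z.\tag{13}$$
On this event $\Sigma\in\mathcal K$. Hence (2) gives $\mathbb E\,\pi(\mathcal K^c\mid\mathcal D)\le\varepsilon/4$.

The second derivative of $\log\det V+{\rm Tr}(V^{-1}S)$ in a symmetric direction $\Delta$ is
$${\rm Tr}\big(V^{-1}\Delta V^{-1}\Delta V^{-1}(2S-V)\big),$$
which is nonnegative when $0\prec V\preceq2S$. The log prior is $\frac12\log\det\Sigma-\frac12{\rm Tr}\,\Sigma$ up to a constant, and is concave. So the posterior restricted to $\mathcal K$ is log-concave.

Under (13), $2S_Z\succeq\frac43I$ for every $Z$. Thus $\mathcal K$ contains the Hilbert–Schmidt ball of radius $r$ about $2rI$. It lies within the ball of radius $\sqrt q/r$ about the origin. The log posterior is explicit up to a constant, and its oscillation on $\mathcal K$ is polynomial in $(n,k,q,1/\varepsilon)$.

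A log-concave density with these properties can be sampled within total variation distance $\varepsilon/4$ in polynomial time (Lovász & Vempala, 2006). Run that sampler, stopping it if it exceeds its time bound. The failure of (13), the restriction to $\mathcal K$ and the sampling error each contribute at most $\varepsilon/4$ to the expected error. ∎
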